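\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Uh}{\hat{\mathbf{U}}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\ts}{\top}

\title{Optimality of KQ-SVD:\\ A Proof by One Dimension Count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Low-rank projections reduce the memory that a transformer spends on its
Key--Value (KV) cache. Lesens, Rakhshan and Rabusseau showed that a closed-form
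pair of projections, KQ-SVD, gives the best approximation of the attention
scores at any prescribed rank. Their proof identifies the compressed scores
with a truncated singular value decomposition and then cites the Eckart--Young
theorem, which carries the difficulty. We give a short proof that needs neither
step. One dimension count produces an orthonormal family of directions in which
a competing cache is blind, and one chain of inequalities compares the two
errors. No assumption on ranks or spectral gaps is used. The same chain gives
the equality case and optimality under grouped-query attention.
\end{abstract}

\section{Introduction}

A transformer that generates text keeps the keys and values of all earlier
tokens in memory. For long contexts this cache is expensive, and a common
remedy is to store each $d$-dimensional key with only $R<d$ coordinates. The
projection can be fitted to the keys alone, or to keys and queries stacked
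together \citep{saxena}.

\citet{kqsvd} fit it to the matrix of attention scores $\K\Q^\ts$. Their main
result (Theorem~2 of their paper) is a closed formula, KQ-SVD, for an optimal
pair of projections. Its proof has two parts. A range inclusion and a
computation with singular value decompositions (SVDs) show that the formula
reproduces the truncated SVD of $\K\Q^\ts$. The theorem of \citet{ey} then shows
that nothing does better. The second part holds the substance of the result,
since for $\Q=\I$ the statement \emph{is} the Eckart--Young theorem. We
therefore count a proof of that theorem as part of any proof that cites it.

This paper proves the optimality of KQ-SVD from the definitions. The proof
rests on the fact that $j-1$ homogeneous linear equations in $j$ unknowns have
a nonzero solution. We make three contributions:
\begin{itemize}
\item We prove the full theorem by one chain of inequalities, without citing
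any approximation theorem or eigenvalue inequality.
\item We replace the range inclusion and the SVD computation by a one-line
factorization of the residual, valid for caches of any rank.
\item We deduce from the same chain the equality case, and optimality under
Grouped-Query Attention (GQA) without a full-rank hypothesis on the queries.
\end{itemize}

\section{Related Works}

\paragraph{Weighted low-rank approximation.}
The problem solved by KQ-SVD is a relative of reduced-rank regression
\citep{izenman,rrr}. It is a special case of the problem of \citet{ft}, who
diagonalize the two outer factors and apply Eckart--Young to a block; see also
\citet{lilim}. For cache compression, AttSVD \citep{attsvd} reaches
Eckart--Young through a change of variables by $(\Q^\ts\Q)^{1/2}$. The shortest
reduction we know is Proposition~1 of \citet{coala}. In our notation, it shows
by substitution into Eckart--Young that $\Uh\Uh^\ts\K$ is an optimal low-rank
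replacement for $\K$. The formula of \citet{kqsvd} also expresses this
replacement as a linear map applied to each key.

\paragraph{Proofs of the Eckart--Young theorem.}
The theorem goes back to \citet{schmidt}, and \citet{stewart} recounts its
history. The shortest proofs we know use the inequalities of \citet{weyl}, the
maximum principle of \citet{fan}, or an induction on best-fit subspaces
\citep[Chapter~3]{bhk}. \citet{xu} give a proof by critical point analysis.

\paragraph{Positioning of this work.}
The theorem is due to \citet{kqsvd}, and our tools are classical. Testing the
error on a combination of leading singular vectors that the approximant
annihilates is Weyl's idea. Choosing orthonormal vectors along a nested
sequence of eigenspaces is the device behind the extremal principles of
\citet{wielandt} and \citet{hz}. The induction in \citet{bhk} makes a
mirror-image choice inside the approximating subspace. We claim no priority for
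these ideas, and their use as a direct proof of Eckart--Young may be folklore.
Our contribution is the resulting short and complete proof for KQ-SVD.
Section~\ref{sec:compare} lists the steps it removes from each earlier route.

\section{Preliminary}

This section fixes notation and recalls the compression problem.

\subsection{Notations}

Vectors are columns, $\|\cdot\|$ is the Euclidean norm, $\|\cdot\|_F$ is the
Frobenius norm, and $\mathcal{R}(\K)$ is the column space of $\K$. We use one
property of the Moore--Penrose pseudo-inverse: $\K\K^+$ is the orthogonal
projection onto $\mathcal{R}(\K)$.

The left singular vectors of $\M\in\R^{T\times n}$ are an orthonormal basis
$\ub_1,\dots,\ub_T$ of $\R^T$ with $\M\M^\ts\ub_i=\sigma_i^2\ub_i$ and
$\sigma_1\ge\dots\ge\sigma_T\ge0$. Any such basis may be used. By this
definition,
\begin{equation}\label{eq:avg}
\|\xb^\ts\M\|^2=\sum_i c_i^2\sigma_i^2
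\qquad\text{for }\xb=\sum_i c_i\ub_i .
\end{equation}
If $\Pb$ is the orthogonal projection onto the span of orthonormal vectors
$\xb_j$, then Pythagoras' theorem, applied to each column of a matrix $\E$,
gives
\begin{equation}\label{eq:proj}
\sum_j\|\xb_j^\ts\E\|^2=\|\Pb\E\|_F^2\le\|\E\|_F^2 .
\end{equation}

\subsection{Background}

The rows of $\K\in\R^{T\times d}$ are the keys of one attention head, and the
rows of $\Q\in\R^{n\times d}$ are its queries. Given
$\A,\B\in\R^{d\times R}$, the model stores $\K\A$ in place of $\K$ and
multiplies the queries by $\B$. The scores $\K\Q^\ts$ then become
$\K\A\B^\ts\Q^\ts$. \citet{kqsvd} state their theorem for $n=T$; we allow any
$n$.

\section{Methodology}

We describe the idea first, then state and prove the theorem.

\subsection{Motivation}

If $\xb$ is orthogonal to the $R$ columns of the stored cache $\K\A$, the
compressed scores vanish in the direction $\xb$, whatever $\B$ is. The error in
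that direction is then the entire signal. KQ-SVD gives up the directions
$\ub_{R+1},\dots,\ub_T$. We match each of them with a direction that the
competitor gives up and that carries at least as much signal.

\subsection{KQ-SVD: Optimality by a dimension count}

\begin{theorem}[{\citealp[Theorem~2]{kqsvd}}]\label{thm:main}
Take any $\K\in\R^{T\times d}$, $\Q\in\R^{n\times d}$ and $1\le R\le T$. Let
$\ub_j$ and $\sigma_j$ be the left singular vectors and singular values of
$\M=\K\Q^\ts$, and put $\Uh=[\ub_1\ \cdots\ \ub_R]$. Then the pair
\[
\A_*=\K^+\Uh,\qquad \B_*=\K^\ts\Uh
\]
minimizes $\|\K\A\B^\ts\Q^\ts-\K\Q^\ts\|_F$ over all $\A,\B\in\R^{d\times R}$.
\end{theorem}

\begin{proof}
Fix $\A,\B$ and let $\E=\M-\K\A\B^\ts\Q^\ts$. Since $\K\K^+\M=\M$, the
corresponding residual of $(\A_*,\B_*)$ is $\E_*=\K\K^+(\I-\Uh\Uh^\ts)\M$.

For $j=R+1,\dots,T$ in turn, choose a unit vector
$\xb_j\in\operatorname{span}(\ub_1,\dots,\ub_j)$ orthogonal to the $R$ columns
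of $\K\A$ and to the $j-R-1$ vectors already chosen. This is possible because
we impose $j-1$ homogeneous linear equations in dimension $j$. Then
$\xb_j^\ts\E=\xb_j^\ts\M$, and by \eqref{eq:avg} the squared norm of this
vector is a weighted average of $\sigma_1^2,\dots,\sigma_j^2$, hence at least
$\sigma_j^2$. Therefore
\begin{equation}\label{eq:chain}
\|\E_*\|_F^2
\;\le\;\|(\I-\Uh\Uh^\ts)\M\|_F^2
\;=\;\sum_{j>R}\sigma_j^2
\;\le\;\sum_{j>R}\|\xb_j^\ts\E\|^2
\;\le\;\|\E\|_F^2 ,
\end{equation}
where the first, second and last relations apply \eqref{eq:proj} to the
projections $\K\K^+$, $\sum_{j>R}\ub_j\ub_j^\ts$ and
$\sum_{j>R}\xb_j\xb_j^\ts$, respectively.
\end{proof}

Taking $(\A,\B)=(\A_*,\B_*)$ makes the two ends of \eqref{eq:chain} equal, so
the optimal squared error is $\sum_{j>R}\sigma_j^2$. Values are covered as
well: replace $\K$ by the value cache $\V$ and $\Q^\ts$ by the output matrix
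$\W^O$ of the head.

\section{Theoretical analysis}

The proof of the main theorem is complete and uses nothing from this section.
We now compare it with earlier arguments, and then draw two further
consequences from \eqref{eq:chain}.

\subsection{Comparing with earlier proofs}\label{sec:compare}

Any proof must show that KQ-SVD attains the squared error
$\sum_{j>R}\sigma_j^2$ and that no competitor goes below it.

\paragraph{Attaining the bound.}
\citet{kqsvd} introduce an SVD of $\K$, note that
$\mathcal{R}(\Uh)\subseteq\mathcal{R}(\K)$, deduce $\K\K^+\Uh=\Uh$, and
multiply out the SVD of $\M$. We leave $\K\K^+$ in front of the residual, where
it cannot increase the norm, and so need none of these steps.

This also removes a case distinction. The inclusion can fail when
$R>\operatorname{rank}\M$: in $\R^4$, take $\K=[\eb_1\ \eb_2\ \eb_3]$,
$\Q=[\eb_1\ \mathbf{0}\ \mathbf{0}]$ and $\Uh=[\eb_1\ \eb_4]$. The original
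paper works with positive singular values, and its proof is easily patched for
this case. Ours applies as written.

\paragraph{The lower bound.}
The three short proofs of Eckart--Young mentioned above each pass through an
intermediate result that \eqref{eq:chain} avoids.
\begin{itemize}
\item \emph{Weyl's route} uses a dimension count to bound the largest singular
value of the residual. It then truncates an SVD of the residual, or appeals to
the minimax principle, to obtain $\sigma_i(\E)\ge\sigma_{R+i}(\M)$, and sums
the squares. We keep only the dimension count. Our test vectors are
orthonormal, so their contributions add directly and the singular values of
$\E$ never appear.
\item \emph{The maximum principle route} first replaces the competitor by
$\Pb\M$ for an orthogonal projection $\Pb$, by least squares. It then writes
$\|\Pb\M\|_F^2=\sum_i w_i\sigma_i^2$, checks that $0\le w_i\le1$ and
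$\sum_iw_i\le R$, and solves this linear program. We do not modify the
competitor, and we compare term by term.
\item \emph{The best-fit route} is the closest to ours. It also reduces to
projections, turns minimizing the error into maximizing $\|\Pb\M\|_F^2$, and
then counts dimensions inside the competing subspace. We count in the
orthogonal complement. There the residual equals $\M$, so both reductions
disappear.
\end{itemize}
The only decomposition left in our proof is the one that the statement needs in
order to define $\Uh$. A reader who prefers to take Eckart--Young for granted
needs only the formula for $\E_*$ and the first inequality of
\eqref{eq:chain}.

\subsection{Characterizing the optimal solutions}

The optimal pair is not unique in general, since $(\A,\B)$ and $(2\A,\B/2)$
give the same scores. Under a spectral gap, the optimal scores are unique. This
is the classical equality case of Eckart--Young, and it can be read off
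\eqref{eq:chain}.

\begin{theorem}\label{thm:equality}
In the setting of Theorem~\ref{thm:main}, suppose that $R<T$ and
$\sigma_R>\sigma_{R+1}$. Then $(\A,\B)$ is optimal if and only if
$\K\A\B^\ts\Q^\ts=\Uh\Uh^\ts\M$.
\end{theorem}

\begin{proof}
Put $\Pb=\I-\Uh\Uh^\ts$, so that the condition reads $\E=\Pb\M$. It is
sufficient because $\|\Pb\M\|_F^2=\sum_{j>R}\sigma_j^2$.

Conversely, an optimal pair makes every inequality in \eqref{eq:chain} tight.
Thus $\|\xb_j^\ts\M\|^2=\sigma_j^2$ for each $j>R$. As $\xb_j$ lies in the span
of $\ub_1,\dots,\ub_j$, Eq.~\eqref{eq:avg} and the gap show that it has no
component along $\ub_1,\dots,\ub_R$. The $T-R$ vectors $\xb_j$ are therefore an
orthonormal basis of $\mathcal{R}(\Pb)$, and $\xb_j^\ts\E=\xb_j^\ts\M$ gives
$\Pb\E=\Pb\M$. Tightness of the last inequality gives
$\|\Pb\E\|_F=\|\E\|_F$, so $\E=\Pb\E=\Pb\M$.
\end{proof}

\subsection{Handling shared keys}

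In GQA \citep{gqa}, $m$ query heads read the same key cache. They must share
$\A$, but each may have its own matrix $\B_i$. Theorem~5 of \citet{kqsvd} shows
that this freedom brings no gain when every query matrix has full column rank.
Our vectors $\xb_j$ do not depend on $\B$, so this conclusion follows at once,
and for all ranks.

\begin{theorem}\label{thm:gqa}
Take any $\K\in\R^{T\times d}$ and $\Q_i\in\R^{n_i\times d}$ for
$i=1,\dots,m$. Let $(\A_*,\B_*)$ be the pair of Theorem~\ref{thm:main} for
$\Q^\ts=[\Q_1^\ts\ \cdots\ \Q_m^\ts]$. Then $\A=\A_*$ and
$\B_1=\dots=\B_m=\B_*$ minimize
\[
\sum_{i=1}^m\|\K\A\B_i^\ts\Q_i^\ts-\K\Q_i^\ts\|_F^2
\]
over all $\A,\B_1,\dots,\B_m\in\R^{d\times R}$.
\end{theorem}

\begin{proof}
The objective equals $\|\E\|_F^2$ for
$\E=\M-\K\A\,[\B_1^\ts\Q_1^\ts\ \cdots\ \B_m^\ts\Q_m^\ts]$, and the proposed
solution has residual $\E_*$. The vectors $\xb_j$ from the proof of
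Theorem~\ref{thm:main} are orthogonal to the columns of $\K\A$, so they still
satisfy $\xb_j^\ts\E=\xb_j^\ts\M$. Hence \eqref{eq:chain} holds unchanged.
\end{proof}

\section{Conclusion}

We proved the optimality theorem of \citet{kqsvd} from Pythagoras' theorem and
one dimension count. For each direction that KQ-SVD discards, any cache with
$R$ columns discards a direction carrying at least as much signal, and these
directions can be chosen orthonormal. The argument holds for caches of any
rank, identifies the optimal scores under a spectral gap, and covers value
compression and GQA.

\end{document}
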